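# WHAT CHRONOLOGICAL BLOCKS ARE WORTH IN MEAN ESTIMATION UNDER ADAPTIVE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust aggregators for adaptively collected data often divide the observations into chronological blocks and ignore the order within each block. We determine what these blocks are worth. Let $k$ adapted observations share a conditional mean, and let $V$ be the random sum of their conditional variances, for which no bound is assumed. Among estimators that see the unordered contents of $b$ consecutive blocks, the optimal error at confidence $1-\alpha$ is, up to absolute constants,

$$\frac{\sqrt{V\{\log(1/\alpha)+\Lambda_b\}}}{k},$$

where $\Lambda_b$ is the logarithm of $k$ iterated $\max\{b,2b-3\}$ times. Thus every permutation-invariant estimator loses a factor $\sqrt{\log k}$, and no fixed number of blocks removes the loss. At fixed confidence, $\tfrac12\log^*k-O(1)$ blocks are necessary and sufficient to match the rate for independent observations. A linear-time estimator built from trimmed means attains the bound for every $b$.

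## 1 INTRODUCTION

Adaptive benchmark evaluation produces a sequence of conditionally unbiased estimates of one accuracy. Their conditional variances depend on the answers seen so far, so the cumulative variance $V$ is random. The Adaptive Surrogate-Augmented Lee–Valiant estimator (ASA-LV) of Anonymous (2027) aggregates such a sequence in two steps. It takes the median of $b$ block means, with the blocks formed in query order. It then applies a correction that treats all observations symmetrically.

This design retains a particular amount of temporal information: which of $b$ consecutive blocks each observation came from. How much can that information help? For independent and identically distributed data, the unordered sample is sufficient. Under a deterministic bound on $V$, a symmetric estimator again has the optimal rate. The answer changes when the error is compared with the variance actually incurred. A process can try many scales in succession and stop at one where it has produced a misleading sample. The order of the observations is evidence against such behavior.

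Our contributions settle the question for every block count. First, we give an estimator whose penalty for the random variance falls from $\log k$ to $\log\log k$ to $\log\log\log k$ over the first three blocks, and by two further logarithms with each later block. Second, we prove a matching lower bound for all estimators and all choices of block sizes. The constants in both bounds are independent of $b$, which locates the threshold at $\tfrac12\log^*k$. Third, we show that ASA-LV does not obtain this benefit from its blocks, and we give a benchmark-evaluation guarantee that does.

## 2 Related work

Catoni (2012), Lugosi & Mendelson (2021) and Lee & Valiant (2022) establish sub-Gaussian mean estimation from independent observations with finite variance. Martingale versions commonly take moment bounds as inputs (Wagenmaker et al., 2022; Wang & Ramdas, 2023; Whitehouse et al., 2024). Anonymous (2027) obtains the sharp Gaussian constant under a deterministic bound on $V$ that the estimator need not know. That paper also gives a bound at the realized variance, which requires bounded observations and contains a variance floor and a $\log\log k$ term.

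For martingale sums, normalization by a random variance has a known price. De la Peña et al. (2004) give iterated-logarithm bounds. Chen et al. (2026) show that the worst expected squared self-normalized sum of a scalar dyadic martingale has order $\log k$. This is the closest predecessor of our case $b=1$. It concerns the sample mean, whereas our lower bound covers every symmetric estimator and our upper bounds improve on $\log k$ as soon as $b\ge2$.

Penalties that apply to all procedures are known for adaptive regression (Khamaru et al., 2021) and for intervals under adaptive treatment assignment (Vovk & Wang, 2026). In those problems the design controls which rounds are informative about the target. The preprint *Two Histograms Can Match a Full Adaptive Log* (2027) is closest in its information constraint, comparing histograms of an adaptive record with the ordered record. Under our variance-normalized loss, no bounded number of chronological histograms suffices.

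Several ingredients are prior tools. Our fixed-scale analysis of the trimmed mean follows Lugosi & Mendelson (2021), with a Catoni-type exponential inequality. Repeated trials at growing scales are the classical device behind lower bounds in the law of the iterated logarithm. Recursions of depth $\log^*$ also occur in private learning of thresholds (Bun et al., 2015). The new ingredients are a selection rule that passes scale information between blocks, and a construction that hides unsuccessful trials inside an unordered block.

## 3 PROBLEM FORMULATION

Call real random variables $W_1,\dots,W_k$ *admissible* if they are square integrable, adapted to a filtration $(\mathcal H_t)$, and satisfy $\mathbb E[W_t\mid\mathcal H_{t-1}]=\mu$ for a constant $\mu$. The filtration may include auxiliary randomness. Write

$$X_t=W_t-\mu,\qquad \sigma_t^2=\operatorname{Var}(W_t\mid\mathcal H_{t-1}),\qquad V=\sum_{t=1}^k\sigma_t^2.$$

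We call a sum of conditional variances a *variation*. The estimator does not observe $\sigma_t$ or $V$.

A *$b$-block estimator* fixes a partition of the rounds into at most $b$ consecutive blocks, of any sizes. It returns a possibly randomized function of the list of block multisets. The 1-block estimators are exactly the permutation-invariant ones. Median-of-means and the ASA-LV aggregation rule are $b$-block estimators. They remain so if their other tuning parameters are selected from the block multisets.

Logarithms are natural unless indicated. Set

$$L_0=k,\qquad L_{j+1}=\max\{1,\log L_j\},\qquad \log^*k=\min\{j:L_j=1\}.$$

Throughout, $0<\alpha\le1/4$, $\ell=\log(1/\alpha)$, and $\Lambda_b=L_{\max\{b,2b-3\}}$.

| Blocks $b$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Penalty $\Lambda_b$ | $L_1$ | $L_2$ | $L_3$ | $L_5$ | $L_7$ | $L_9$ |

## 4 OUR RELAY ESTIMATOR

The estimator keeps two candidates and lets each new block choose between them.

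**Block estimates.** For a block $\mathcal I$ with at least $12h$ observations, let $\operatorname{TM}_h(\mathcal I)$ be the average after deleting the $3h$ largest and the $3h$ smallest.

**Block sizes.** If $\ell\ge\log k$, replace $b$ by $1$. Otherwise replace it by $\min\{b,\log^*k\}$. This increases $\ell+\Lambda_b$ by a factor of at most two. Put $d_j=b-j+1$. For $j<b$, block $\mathcal I_j$ has $n_j=\lfloor k2^{-d_j}\rfloor$ rounds, and $\mathcal I_b$ has the remaining $n_b$ rounds.

**Algorithm 1** Relay estimator $\widehat\mu$

1. If $b=2$, set $h=\lceil10(\ell+L_2)\rceil$ and return the projection of $\operatorname{TM}_h(\mathcal I_2)$ onto $[\min_{t\in\mathcal I_1}W_t,\max_{t\in\mathcal I_1}W_t]$.
2. Otherwise compute $p_j=\operatorname{TM}_{h_j}(\mathcal I_j)$, where $h_j=\lceil10(\ell+d_j+L_{2j-1})\rceil$.
3. Set $a_1=p_1$. For $j=2,\dots,b$, let $a_j$ be whichever of $a_{j-1}$ and $p_{j-1}$ is nearer to $p_j$, with ties resolved by a fixed rule.
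4. Return $a_b$.

With linear-time selection of order statistics, the total cost is $O(k)$.

## 5 Theoretical guarantees

Theorem 1 bounds the error of the relay estimator. Theorem 2 shows that no other use of $b$ blocks improves it by more than an absolute constant.

**Theorem 1.** *There are absolute constants $c_0,C>0$ such that, for every $b\ge1$, every $\ell\le c_0k$ and every admissible sequence,*

$$\Pr\left\{|\widehat\mu-\mu|\le C\,\frac{\sqrt{V(\ell+\Lambda_b)}}{k}\right\}\ge1-\alpha.$$

To see the mechanism, suppose the better of the two candidates has error at most $R\sqrt V/k$. If its error is below $\sqrt V/k$, it need only be kept. Otherwise the error itself locates $\sqrt V/k$ among about $\log R$ dyadic scales. These scales are determined before the next block begins, so a union bound over them costs only $\log\log R$. Appendix A gives the proof.

**Theorem 2.** *There is an absolute constant $c_1>0$ such that, for all $k,b\ge1$ and every $b$-block estimator $T$, some admissible sequence satisfies*

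$$\Pr\left\{|T-\mu|>c_1\frac{\sqrt{V(\ell+\Lambda_b)}}{k}\right\}>\alpha.$$

The proof makes processes with different means produce the same multiset in each block. A process tries increasing scales until an unlikely run of observations occurs. Its unsuccessful trials could reveal its mean, so it then emits every value that the trials of the competing processes could have produced. Appendix B gives the construction.

**The number of blocks needed.** We have $L_j=O(1)$ exactly when $j\ge\log^*k-O(1)$. At fixed $\alpha$, error $O(\sqrt V/k)$ is therefore attainable if and only if

$$b\ge\tfrac12\log^*k-O(1).$$

In contrast, if $V\le v$ almost surely for an unknown constant $v$, one block attains $O(\sqrt{v\ell}/k)$ by Lemma 1(a) below. The value of the blocks comes entirely from the randomness of $V$.

**Application to fitted surrogates.** In the setting of Anonymous (2027), each fixed predictor $g$ gives admissible contributions $Z(g)$ whose mean is the benchmark accuracy. This requires only that eligible questions have positive query probabilities. Let $V_g$ be their variation and let $\mathcal G$ be a predetermined set of $J$ predictors. Let $G\in\mathcal G$ be any data-dependent choice, such as the element nearest to a terminal fit.

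Run Algorithm 1 with $b=\log^*k$ at level $\alpha/J$. If $\log(J/\alpha)\le c_0k$, a union bound gives, with probability at least $1-\alpha$,

$$|\widehat\mu(Z(G))-\mu|\le C'\frac{\sqrt{V_G\log(J/\alpha)}}{k}$$

for an absolute constant $C'$. Compared with Theorem 1 of that paper, this removes the variance floor, the $\log\log k$ term and every additive term involving the exploration floor. The numerical constant is larger.

**What ASA-LV obtains from its blocks.** With block-median pilot $p$, its aggregation rule returns

$$T_c=p+\frac1k\sum_t(W_t-p)(1-w_t),\qquad 0\le w_t\le1,\quad\sum_tw_t\le c.$$

The next statement covers both configurations used in that paper, at fixed confidence and for large $k$.

**Proposition 1.** *For all sufficiently large $k$, there is an admissible sequence for which, with probability at least $3/4$, we have $|T_c-\mu|>\frac1{10}\sqrt{V\log k}/k$ for every $3\le b\le k$ and every $c\le\frac1{20}\log k$.*

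*Proof.* Let $m=\lfloor\frac1{10}\log_2k\rfloor$. Run up to $2^{m+1}$ trials, where trial $i$ outputs $m$ independent uniform signs multiplied by $k^{2i}$. Stop after the first all-positive trial and fill the remaining rounds with zeros. Then $\mu=0$, and some trial succeeds with probability at least $1-e^{-2}$.

Measure in units of the successful magnitude. There are $m$ ones, the other entries have total absolute value at most one, and $V\le2m$. The nonzero entries lie in the first $k^{1/5}$ rounds. These meet at most $1+2bk^{-4/5}<b/2$ of the nearly equal blocks, so $p=0$. Since $c\le m/2$, we get $kT_c\ge m/2-1$. Finally, $(m/2-1)/\sqrt{2m}>\frac1{10}\sqrt{\log k}$ for large $k$. □

## 6 Discussion and limitations

Under a fixed-budget common-mean model, the penalty for a random variance is the cost of discarding temporal information. A very coarse record of the order removes it, although no bounded number of blocks does.

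The results are theoretical, and the constants are not optimized. In particular, we do not claim the sharp Gaussian constant, and the higher iterated logarithms are indistinguishable at practical budgets. The radius contains $V$, so it is not an observable confidence interval.

The lower bound concerns all admissible sequences and partitions fixed in advance. Its hard instances span many scales. We do not claim that they arise from a binary benchmark with a fixed exploration floor, or that the bound applies to procedures that also read the logged propensities.

## A Proof of Theorem 1

Write $r=\sqrt V/k$. Since $\log4\le\ell\le c_0k$, choosing $c_0$ small makes $k$ large. Then $n_j\ge k2^{-d_j-1}$, and every trimmed mean below has at least $12h$ observations. For $b=1$ this follows from $\ell\le c_0k$. For $b>1$, all trimming parameters are $O(\log k)$ and $b\le\log^*k$.

### A.1 Trimmed means at a predictable scale

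**Lemma 1.** *Let $\mathcal I$ consist of $n\ge12h$ consecutive rounds, where $h\ge1$ is an integer. Put $p=\operatorname{TM}_h(\mathcal I)$ and $\rho=32k\sqrt h/n$. Let $S\ge0$ be measurable just before the first round of $\mathcal I$, and let $B\ge1$ be a constant. Then*

*(a)* $\Pr\{r\le S,\ |p-\mu|>\rho S/2\}\le3e^{-h}$;

*(b)* $\Pr\{S/B\le r\le S,\ |p-\mu|>\rho r\}\le3(1+\log_2B)e^{-h}$;

*(c)* $\Pr\{|p-\mu|>2\rho r\}\le4n^2e^{-h}$.

The scale $S$ appears only in the analysis and may depend on $\mu$.

*Proof.* (a) On $\{V=0\}$ all observations equal $\mu$ almost surely, so we may work on $\{S>0\}$. Put $\lambda=kS/\sqrt h$, and let $Y_t$ be $X_t/\lambda$ clipped to $[-1,1]$. The inequality $e^{\pm Y_t}\le1\pm X_t/\lambda+X_t^2/\lambda^2$ and Chebyshev's inequality give

$$\mathbb E[e^{\pm Y_t}\mid\mathcal H_{t-1}]\le e^{\sigma_t^2/\lambda^2},\qquad \mathbb E[e^{\mathbf 1\{|X_t|>\lambda\}}\mid\mathcal H_{t-1}]\le e^{2\sigma_t^2/\lambda^2}.$$

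Each of the three associated supermartingales ends above $e^h$ with probability at most $e^{-h}$. On $\{r\le S\}$ we have $\sum_{t\in\mathcal I}\sigma_t^2/\lambda^2\le h$. Outside the three exceptional events, therefore,

$$\Big|\sum_{t\in\mathcal I}Y_t\Big|\le2h,\qquad \#\{t\in\mathcal I:|X_t|>\lambda\}\le3h.$$

Every retained observation then has $X_t=\lambda Y_t$. The $6h$ deleted terms have $|Y_t|\le1$. Hence $|p-\mu|\le8h\lambda/(n-6h)\le\rho S/2$.

(b) Apply (a) to $S2^{-i}$ for $0\le i\le\lfloor\log_2B\rfloor$. One of these scales lies in $[r,2r]$. Parts (a) and (b) use only that $V$ dominates the variation within $\mathcal I$.

(c) Put $B=n^{3/2}e^{h/2}$. Except with probability $e^{-h}$, Chebyshev's inequality gives $|X_t|\le\sigma_t\sqrt n\,e^{h/2}$ throughout $\mathcal I$. Let $t^*$ be the first round of $\mathcal I$ with $\sigma_t>\sqrt V/B$. The rounds of $\mathcal I$ before $t^*$ then satisfy $\sum|X_t|\le\sqrt V$. If there is no such round, this holds for the whole block, and $|p-\mu|\le2\sqrt V/n\le\rho r$.

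For fixed $t\in\mathcal I$, let $p^{(t)}$ be the trimmed mean after replacing the observations before round $t$ by $\mu$. The modified sequence is admissible for the filtration $(\mathcal H_{\max\{t',t-1\}})_{t'}$. Apply (b) to it with $S=B\sigma_t/k$, and take a union bound over $t$. Outside the exceptional events, $|p^{(t^*)}-\mu|\le\rho r$.

Sorting does not increase $\ell_1$ distances, so $|p-p^{(t^*)}|\le2\sqrt V/n\le\rho r$. Since $1+\log_2B\le n$, the total failure probability is at most $(1+3n^2)e^{-h}$. □

### A.2 The relay for $b\ne2$

Let $\rho_j=32k\sqrt{h_j}/n_j$, so that $1\le\rho_j\le2^{6+d_j}\sqrt{h_j}$. Let $E_j^-$ and $E_j^+$ be the smaller and the larger of $|a_j-\mu|$ and $|p_j-\mu|$.

**Exceptional events.** On the first block use Lemma 1(c). It fails with probability at most $4k^2e^{-h_1}\le\alpha2^{-d_1}$.

On block $j\ge2$, use part (a) with $S=E_{j-1}^+/(2\rho_j)$, and part (b) with $S=E_{j-1}^-$ and $B=2\rho_{j-1}$. Together they fail with probability at most $3(3+\log_2\rho_{j-1})e^{-h_j}$.

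Put $x=\ell+d_j+L_{2j-1}\ge3$. We have $h_{j-1}\le11(x+L_{2j-3})$ and $\log L_{2j-3}\le L_{2j-2}\le e^x$. Thus $\log h_{j-1}\le3+x+e^x$ and $\log_2\rho_{j-1}\le10+2x+e^x$. The failure probability is at most

$$3(13+2x+e^x)e^{-10x}\le6e^{-9x}\le\alpha2^{-d_j}.$$

These probabilities sum to at most $\alpha$. We work outside all the exceptional events.

**Selection.** For $j\ge2$ we claim that

$$|a_j-\mu|\le\max\{2E_{j-1}^-,\,2\rho_jr\}. \tag{1}$$

This is immediate unless $E_{j-1}^+$ exceeds the right side. In that case part (a) gives $|p_j-\mu|\le E_{j-1}^+/4$. The better candidate is at distance less than $3E_{j-1}^+/4$ from $p_j$, and the worse one is at least that far away. The better candidate is selected, proving (1).

**Induction.** We show that $E_j^-\le2\rho_jr$ for all $j$. Part (c) gives this for $j=1$. Suppose it holds for $j-1$. If $E_{j-1}^-\ge r$, then $E_{j-1}^-/(2\rho_{j-1})\le r\le E_{j-1}^-$, and part (b) gives $|p_j-\mu|\le\rho_jr$. If $E_{j-1}^-<r$, then (1) gives $|a_j-\mu|\le2\rho_jr$. Either conclusion completes the step.

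For $b=1$ the error is at most $2\rho_1r$. For $b\ge3$, (1) bounds it by $\max\{4\rho_{b-1},2\rho_b\}r$. These are $O(r\sqrt{\ell+L_1})$ and $O(r\sqrt{\ell+L_{2b-3}})$, respectively, with absolute constants.

### A.3 Two blocks

Put $M=\max_{t\in\mathcal I_1}|X_t|$ and $B=2k^{3/2}\alpha^{-1/2}$. By Chebyshev's inequality in each round, $M\le Br$ except with probability $\alpha/4$. Apply Lemma 1(b) to $\mathcal I_2$ with $S=M$, and to $\mathcal I_1\setminus\{1\}$ with $S=|X_1|$. Let $\rho=O(\sqrt{\ell+L_2})$ be the larger of the two constants. Since $1+\log_2B\le5e^{\ell+L_2}$, the total failure probability is at most

$$\alpha/4+30e^{-9(\ell+L_2)}\le\alpha.$$

If $M\le r$, every point in the range of the first block is within $r$ of $\mu$, including the output.

If $M>r$, then $\operatorname{TM}_h(\mathcal I_2)$ is within $\rho r$ of $\mu$. The range of the first block also contains such a point. It is $W_1$ when $|X_1|\le r$, and $\operatorname{TM}_h(\mathcal I_1\setminus\{1\})$ otherwise. The projection lies between $\operatorname{TM}_h(\mathcal I_2)$ and that point, so its error is at most $\rho r$. This completes the proof of Theorem 1. □

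## B Proof of Theorem 2

We first show how to produce a prescribed multiset with a prescribed conditional mean. We then make several processes produce the same multiset, and apply this construction block by block.

### B.1 Producing a multiset

**Lemma 2.** *Given a multiset $\{x_1,\dots,x_n\}$, a real number $\mu$ and $s>0$, put*

$$g=\Big|\sum_i(x_i-\mu)\Big|+\Big(\sum_i(x_i-\mu)^2\Big)^{1/2}.$$

*Some sequence of $n$ rounds has conditional mean $\mu$, has variation at most $s^2$ surely, and produces this multiset with probability at least $1-5g/s$.*

*Proof.* We may assume $\mu=0$ and $g\le s$. Before round $t$, let $\bar x_t$ and $q_t$ be the mean and the mean square of the unused elements. With probability $s/(s+|\bar x_t|)$, output a uniformly chosen unused element. Otherwise output $-s\operatorname{sign}(\bar x_t)$ and abort. This round has conditional mean zero and conditional variance at most $q_t+s|\bar x_t|$. Also abort before any round that would take the sum of these bounds above $s^2$. After an abort, output zeros.

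Couple the draws with a complete uniform permutation. Along that permutation, $\mathbb E\sum_tq_t=\sum_ix_i^2\le g^2$. The mean of $j$ elements drawn without replacement has variance at most $\sum_ix_i^2/(nj)$. Since $\sum_{j\le n}j^{-1/2}\le2\sqrt n$, it follows that $\mathbb E\sum_t|\bar x_t|\le2g$. The two kinds of abort thus have total probability at most $2g/s+(g^2+2gs)/s^2\le5g/s$. □

### B.2 Hiding unsuccessful trials

Let $N\le k^{1/100}$ be a power of two exceeding a sufficiently large absolute constant. Put

$$\beta=\tfrac12\log N,\qquad A=N^4,\qquad m=\lfloor k^{1/4}\rfloor.$$

**Plans.** A *plan* $(\mu;\theta_1,\dots,\theta_N)$ consists of a mean and $N$ targets. To run it in a block of length $n$, perform trials $j=1,\dots,N$ until one succeeds. For trial $j$, set

$$D_j=n(\theta_j-\mu),\qquad y_j=\frac{D_j}{m(e^{\beta/m}-1)}.$$

In each round, toss a coin with heads probability $e^{-\beta/m}$. On heads, output $\mu+D_j/m$. On tails, output $\mu-y_j$ and end the trial unsuccessfully. The trial succeeds after $m$ heads. If $n<\sqrt k$, we only toss the coins, without using any rounds.

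Every round has conditional mean $\mu$ and conditional variance $|D_jy_j|/m$. Since $|y_j|\le|D_j|/\beta$, trial $j$ has variation at most

$$k^2(\theta_j-\mu)^2/\beta. \tag{2}$$

Each trial succeeds with probability $N^{-1/2}$, whatever the plan. All of them fail with probability at most $e^{-\sqrt N}\le1/N$. Let $\nu$ be the law of the first successful index, conditional on there being one.

**Lemma 3.** *Fix a block length $n\le k$, an index $i\le N$, a real number $\theta$ and $\delta>0$. Let $\mathcal A$ be a set of at most $N$ plans, each satisfying*

$$\theta_i=\theta,\qquad|\theta-\mu|\le k^{1/20}\delta,\qquad\sum_{j<i}|\theta_j-\mu|\le\delta/N^2. \tag{3}$$

*There is one multiset $\mathcal M$ of size $n$ for which each of the following can be done with variation at most $(k\delta)^2$ and failure probability at most $1/N$:*

*(a) after any plan in $\mathcal A$ has been run and has first succeeded at $i$, complete the block to $\mathcal M$ while keeping that plan's conditional mean;*

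*(b) produce $\mathcal M$ from the start of the block with conditional mean $\theta$.*

*Proof.* Put $s=k\delta$. If $n<\sqrt k$, let $\mathcal M$ consist of $n$ copies of $\theta$. Lemma 2 applies with $g\le2sk^{-9/20}$, which suffices.

Suppose $n\ge\sqrt k$. Define the *trace* of a plan to consist of $m$ copies of $\mu+D_j/m$ for each $j\le i$, and one copy of $\mu-y_j$ for each $j<i$. It contains the output of every run that first succeeds at $i$. By (3), the Euclidean norm of its deviations from $\theta$ is at most

$$\frac1{\sqrt m}\sum_{j\le i}|D_j|+\sum_{j<i}|y_j|+\sqrt k\,|\theta-\mu|\le s\Big(\frac{2k^{1/20}}{\sqrt m}+\frac1{N^2}+k^{-9/20}\Big)\le\frac{2s}{N^2}.$$

Combine the traces of all plans in $\mathcal A$, adding multiplicities. This gives at most $N^2(m+1)\le n/2$ elements, with deviation norm at most $2sN^{-3/2}$. Fill the remaining places with one constant, chosen so that the resulting multiset $\mathcal M$ has mean $\theta$. By Cauchy–Schwarz, the filler has deviation norm no larger than that of the combined traces. Thus $\mathcal M$ has deviation norm at most $3sN^{-3/2}$ about $\theta$. This bounds $g$ in case (b).

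In case (a), consider the unused elements of $\mathcal M$. Their deviations from $\mu$ have norm at most $3sN^{-3/2}+sk^{-9/20}$. The deviations of all of $\mathcal M$ from $\mu$ sum to $D_i$, which is exactly the sum emitted by the successful trial. The unused deviations therefore sum to minus the deviations emitted by the unsuccessful trials. This sum has absolute value at most $2\sum_{j<i}|D_j|\le2s/N^2$.

In both cases $g\le6sN^{-3/2}$. Lemma 2 gives failure probability at most $30N^{-3/2}\le1/N$. □

### B.3 Passing through one block

**The ideal experiment.** We draw $\mu$ from a finitely supported prior and generate the blocks by the operations above. The filtration contains all coins tossed so far. A *breakdown* occurs if all trials of a plan fail or an application of Lemma 3 fails. After a breakdown, every remaining output equals $\mu$. Given $\mu$, the sequence is therefore admissible. A block with parameter $N$ breaks down with probability at most $2/N$.

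Each block will have a *message*. In the absence of a breakdown, its multiset is a function of the messages so far. In the *ideal experiment*, every successful index is drawn independently from the corresponding law $\nu$, and the estimator receives the multisets prescribed by the messages. Because $\nu$ does not depend on the plan or the past, the two experiments can be coupled to agree unless a breakdown occurs.

We say that the construction is in *state $(R,u)$* if:

- in the ideal experiment, given the messages so far, $\mu$ is uniform on an arithmetic progression with $R$ terms and spacing $u$;
- in the absence of a breakdown, the variation so far is at most $4(ku)^2$.

The progression and its spacing may depend on the messages. The state is *$N$-wide* if $R$ is a power of two and $R\ge A^{N^2+1}$. Taking $\mu$ uniform on $\{0,\dots,R-1\}$ gives an initial state as wide as we wish.

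**Lemma 4.** *From an $N$-wide state $(R,u)$, a block of any length can be generated so as to reach a state $(R',u')$, where $R'$ is the largest power of two not exceeding $\sqrt\beta$.*

*Proof.* Write $\mu=a+ux$, with $x$ uniform on $\{0,\dots,R-1\}$. Run the plan with targets

$$\theta_j=\mu-uA^j\omega_j,\qquad\omega_j=\lfloor x/A^j\rfloor\bmod R'.$$

If it first succeeds at $i$, the message is $(i,\theta)$ with $\theta=\theta_i$. Put $u'=uA^i$. The number $\omega_i$ is a group of binary digits of $x$, and $\theta$ records exactly the other digits. Given the message, $\mu$ is therefore uniform on $\theta+u'\{0,\dots,R'-1\}$.

Complete the block by Lemma 3(a), using the plans of these $R'$ means and $\delta=u'$. Condition (3) holds because $R'\le k^{1/20}$ and $\sum_{j<i}uA^jR'\le2u'R'/A\le u'/N^2$. By (2) and $R'^2\le\beta$, the total variation is at most

$$4(ku)^2+\sum_{j\le i}(kuA^j)^2+(ku')^2\le4(ku')^2.\qquad\square$$

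### B.4 The last two blocks

**Lemma 5.** *Suppose the state is $N$-wide and $A^N\le k^{1/20}$. Two final blocks can be generated so that, for a positive function $\Delta$ of the messages:*

- *$V\le3(k\Delta)^2/\beta$ in the absence of a breakdown;*
- *in the ideal experiment, every estimator has error at least $\Delta/2$ with probability at least $(1-1/A)/2$.*

*Proof.* For $1\le i,v\le N$, put $\Delta_{i,v}=uA^{(i-1)N+v}$. Define the plans

$$P_{\mu,v}=(\mu;\mu-\Delta_{1,v},\dots,\mu-\Delta_{N,v}),\qquad P'_{\theta,i}=(\theta;\theta+\Delta_{i,1},\dots,\theta+\Delta_{i,N}).$$

The two messages will be $(i,\theta)$ and $v$, and we set $\Delta=\Delta_{i,v}$.

For the first block, let $\mathcal M$ be the multiset of Lemma 3 with index $i$, target $\theta$, plans $\{P_{\theta+\Delta_{i,w},w}:1\le w\le N\}$ and $\delta=\Delta_{i,1}/N$. It does not depend on $v$. Condition (3) holds because

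$$\Delta_{i,w}\le A^N\delta,\qquad\sum_{j<i}\Delta_{j,w}\le2\Delta_{i,1}/A\le\delta/N^2.$$

For the second block, let $\mathcal M'$ be the multiset with index $v$, target $\theta+\Delta$, the single plan $P'_{\theta,i}$ and $\delta'=\Delta/N$. Here (3) holds because $N\le k^{1/20}$ and $\sum_{w<v}\Delta_{i,w}\le2\Delta/A\le\delta'/N^2$.

A fair coin chooses between two ways of producing these multisets.

- *Heads.* Draw $v\sim\nu$ and run $P_{\mu,v}$ in the first block. If it first succeeds at $i$, set $\theta=\mu-\Delta_{i,v}$ and complete the block to $\mathcal M$. Produce $\mathcal M'$ by Lemma 3(b).
- *Tails.* Draw $i\sim\nu$, set $\theta=\mu$, and produce $\mathcal M$ by Lemma 3(b). Run $P'_{\theta,i}$ in the second block. If it first succeeds at $v$, complete the block to $\mathcal M'$.

In either case the conditional mean is $\mu$ throughout. Since $\Delta\ge Au$, (2) gives

$$V\le(k\Delta)^2\Big(\frac4{A^2}+\frac2\beta+\frac2{N^2}\Big)\le\frac{3(k\Delta)^2}\beta.$$

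In the ideal experiment, $(i,v)$ has law $\nu\otimes\nu$ under both outcomes of the coin, independently of $\mu$. Condition on $(i,v)$ and the earlier messages. Under tails, $\theta$ is uniform on the current progression. Under heads, it is uniform on the translate by $-\Delta$. As $\Delta/u$ is an integer not exceeding $A^{N^2}$, these laws have total variation distance at most $1/A$.

The estimator's input is the same function of the messages in both cases. The mean is $\theta$ under tails and $\theta+\Delta$ under heads. Every output is at distance at least $\Delta/2$ from one of these values, which gives the stated probability. □

### B.5 Conclusion of Theorem 2

**The confidence term.** Put $z=\frac12\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. For $\alpha\le1/4$, $z$ is at least an absolute constant times $\sqrt\ell$. Take independent observations with law $\mathcal N(\pm z/\sqrt k,1)$, so that $V=k$. Every test of the sign has average error probability at least $\Phi(-z)>\alpha$. Under one of the two means, $|T-\mu|\ge z\sqrt V/k$ therefore holds with probability greater than $\alpha$.

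This proves the theorem when $\Lambda_b$ is at most a constant multiple of $\ell$. We may now assume that $\Lambda_b$ exceeds both $\ell$ and a large absolute constant. In particular $b\le k$, and we refine the estimator's partition to exactly $b$ blocks.

**One block.** Apply Lemma 4 with $N$ the largest power of two not exceeding $k^{1/100}$. Then $\beta\ge L_1/400$. In the ideal experiment, $|T-\mu|\le u'R'/8$ has probability at most $(R'/4+1)/R'\le1/2$. Outside this event and a breakdown, $\sqrt V\le2ku'$ gives

$$k|T-\mu|>\sqrt{\beta V}/32. \tag{4}$$

**Two blocks.** Let $N$ be the largest power of two not exceeding $\sqrt{\log k}$. Then $A^N\le k^{1/20}$ and $\beta\ge L_2/8$. Apply Lemma 5 to the initial state.

**Three or more blocks.** Let $N_1$ be the largest power of two not exceeding $k^{1/100}$. Let $N_{j+1}$ be the largest power of two not exceeding $(\log\log N_j)^{1/3}$. Since $L_{2b-3}$ is large, induction gives

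$$N_j\ge L_{2j-2}^{1/200}\qquad(1\le j\le b-1).$$

Indeed, the bound for $j\le b-2$ implies $N_{j+1}\ge\frac12(L_{2j}-\log200)^{1/3}\ge L_{2j}^{1/200}$. In particular, all the $N_j$ are large.

Apply Lemma 4 with parameter $N_j$ to block $j$, for $j=1,\dots,b-2$. Its output is $N_{j+1}$-wide, because

$$\log R'\ge\tfrac14\log\log N_j\ge\tfrac14N_{j+1}^3\ge4(N_{j+1}^2+1)\log N_{j+1}.$$

Apply Lemma 5 to the last two blocks with $N=N_{b-1}$. Its remaining hypothesis holds since $A^N\le R'\le\sqrt{\log k}$. Here $\beta\ge L_{2b-3}/400$.

**Return to the actual sequence.** For $b\ge2$, the error event of Lemma 5 implies (4) unless a breakdown occurs. For every $b$, the final parameter satisfies $\beta\ge\Lambda_b/400$.

Since $N_j\ge2N_{j+1}$, the total breakdown probability is at most $6/N$, where $N$ is the final parameter. Hence (4) holds in the actual experiment with probability at least $1/2-1/(2A)-6/N>1/4$. Averaging over the prior, this is also true for some fixed $\mu$. As $\Lambda_b\ge\ell$, Theorem 2 follows. □
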